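# Convergence of Distributed Adaptive Signal Fusion with a Sharp Limit on the Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed adaptive signal fusion (DASF) algorithm solves constrained spatial filtering problems in a sensor network from $Q$-channel compressed signals. Its convergence theorem, due to Musluoglu, Hovine and Bertrand, limits the number $J$ of constraints in terms of the node degrees. We show that the true limit is $J\le Q^2b$, where $b$ is the number of nodes in the smallest biconnected component of the network. If the nodes have enough sensors, this limit is generically attained by varying the spanning tree, without transmitting more channels. A ring of $K$ nodes then supports $KQ^2$ constraints instead of about $2Q^2$. Beyond the limit, the algorithm fails on almost every linearly constrained minimum variance problem, from almost every starting point and under every schedule. One case of the earlier theorem therefore needs correction. Our convergence theorem uses a constraint qualification that is necessary as well as sufficient. It gives a linear rate under a second-order condition and, with a proximal term, convergence for semialgebraic problems without the earlier continuity and finiteness conditions.

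## I. Introduction

The DASF algorithm of Musluoglu and Bertrand [1] computes an optimal spatial filter in a wireless sensor network without collecting the raw signals in one place. It covers Wiener filtering, generalized eigenvalue problems and linearly constrained minimum variance (LCMV) beamforming, among others. In each iteration, compressed signals are summed along a spanning tree towards one node, which solves a small instance of the original problem.

The main theorem of Musluoglu, Hovine and Bertrand [2, Theorem 6] asserts convergence to a stationary point under three conditions: a constraint qualification (Condition 1a or 1b), continuity of the local solution maps (Condition 2), and a finiteness requirement (Condition 3). For a filter with $Q$ outputs, Condition 1a allows $J\le Q^2$ constraints. In a network of $K$ nodes with degrees $d_k$, Condition 1b comes with the bound

$$J\le Q^2\min\Big(\frac{1}{K-1}\sum_k d_k,\ 1+\min_k d_k\Big).\tag{1}$$

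Rank conditions of the same kind appear earlier for LCMV beamforming [3]. Later work treats fractional programs under the same qualifications [4], and non-smooth problems with per-node constraints [5]. Hovine and Bertrand [6] replace the continuity condition by descent conditions on an inexact local solver, and bound the resulting convergence rate. To our knowledge, none of these works raises (1).

In this paper, we replace Conditions 1a and 1b by an exact qualification and determine how it depends on the network. The deciding quantity is the size $b$ of the smallest biconnected component. Every 2-connected network with sufficiently large nodes supports as many constraints as a fully connected one, provided that each node alternates between several spanning trees. The algorithm of [1], [2] already permits this. Conversely, a conserved subspace prevents every schedule from going beyond $Q^2b$. Since (1) can exceed $Q^2b$, Condition 1b is not sufficient in general, and we give a seven-node counterexample. We then prove convergence under the exact qualification, with weaker substitutes for Conditions 2 and 3.

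The abstract form of our qualification is a multiplier version of the spanning condition that Necoara and Takáč [7] use for sketched descent under linear constraints. Its resolution in terms of the graph is our main contribution. The strategy of comparing the Lagrange multipliers of different nodes comes from [2], the proximal local solver from [6], and the Kurdyka–Łojasiewicz argument from [8].

Section II recalls the algorithm, and Section III states the convergence results. Section IV contains the counterexample and a sharp threshold for LCMV beamforming. Section V discusses remedies when the limit is exceeded, and Section VI concludes. The longer proofs are in the appendices.

**Notation:** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, $\operatorname{col}$ is the column space, and $\mathbf e_l$ is a standard basis vector. The indicator vector of a set $\mathcal P$ of nodes is $\mathbf 1_{\mathcal P}$. Superscripts index iterations. "Almost every" refers to Lebesgue measure. Conditions labeled by numbers are those of [2], while ours are labeled by letters.

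## II. Review of the DASF Framework

### A. Problem Description and Assumptions

The nodes $\mathcal K=\{1,\dots,K\}$, $K\ge2$, form a connected graph $\mathcal G$. Node $k$ has $M_k$ sensor channels, neighbor set $\mathcal N_k$ and degree $d_k=|\mathcal N_k|$. The filter is $X=[X_1^T,\dots,X_K^T]^T\in\mathbb R^{M\times Q}$, with $X_k\in\mathbb R^{M_k\times Q}$ and $M=\sum_kM_k$. As in [2], the signal statistics are taken to be stationary and exactly estimated, so that the problem reads

$$\min_X f(X)\quad\text{subject to}\quad h_j(X)\le0\ \ (j\in\mathcal J_I),\qquad h_j(X)=0\ \ (j\in\mathcal J_E).\tag{2}$$

It has $J$ constraints and feasible set $\mathcal S$.

**Assumption 1.** The $h_j$ are $C^1$, and $f$ is $C^1$ on an open set containing $\mathcal S$. The initial point $X^0$ is feasible, and $\mathcal S_0=\{X\in\mathcal S: f(X)\le f(X^0)\}$ is compact.

An infeasible start is handled by discarding the first iterate. For $X\in\mathcal S$, let $\mathcal J(X)=\{j:h_j(X)=0\}$. Write

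$$H(X)\lambda=\sum_j\lambda_j\nabla h_j(X),\qquad \mathcal L(X,\lambda)=f(X)+\sum_j\lambda_jh_j(X).$$

A multiplier $\lambda$ is *admissible at $X$* if it vanishes outside $\mathcal J(X)$ and $\lambda_j\ge0$ for $j\in\mathcal J_I$. A feasible $X$ is *stationary* if it satisfies the Karush–Kuhn–Tucker (KKT) conditions, that is, $\nabla f(X)+H(X)\lambda=0$ for some admissible $\lambda$.

A matrix $C$ with $M$ rows is *regular at $X$* if the matrices $C^T\nabla h_j(X)$, $j\in\mathcal J(X)$, are linearly independent.

### B. The DASF Algorithm

An update at node $q$ uses a spanning tree containing all links at $q$. Deleting $q$ from the tree leaves one *branch* $\mathcal B_n\ni n$ for each $n\in\mathcal N_q$. We call the pair $s=(q,(\mathcal B_n)_{n\in\mathcal N_q})$ a *pattern* with *root* $q$.

Let $E_{\mathcal P}$ be the diagonal projector onto the rows belonging to the nodes in $\mathcal P$. Let $I^{(q)}$ consist of the $M_q$ columns of $I_M$ belonging to node $q$. Define

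$$C_s(X)=\big[I^{(q)},\ (E_{\mathcal B_n}X)_{n\in\mathcal N_q}\big],\qquad W_s(X)=[X_q^T,I_Q,\dots,I_Q]^T,\tag{3}$$

so that $C_s(X)W_s(X)=X$. If $\mathbf y$ is the network-wide signal, the root observes $C_s(X)^T\mathbf y$, and each link of the tree carries $Q$ channels.

Iteration $i$ uses a pattern $s_i$. With $C^i=C_{s_i}(X^i)$ and $W^i=W_{s_i}(X^i)$, it computes

$$W_+^i\in\operatorname*{argmin}_{W:\ C^iW\in\mathcal S}\ f(C^iW)+\frac\tau2\|W-W^i\|^2,\qquad X^{i+1}=C^iW_+^i.\tag{4}$$

Minimizers exist by Assumption 1. The choice $\tau=0$ is the algorithm of [1], [2], and $\tau>0$ gives the regularized solver of [6]. Statements hold for every fixed $\tau\ge0$ unless we say otherwise. Ties are broken in favor of a minimizer nearest to $W^i$, a rule that we use only in Lemma 3(c).

Throughout, $\Sigma$ is a family of patterns in which every node occurs as a root, and $s_i\in\Sigma$. The schedule $(s_i)_i$ is *essentially cyclic* if, for some $p$, every member of $\Sigma$ occurs in any $p$ consecutive iterations. An example is the round-robin order of [2], with each node cycling through its own list of trees. A *fixed point* is a feasible point that the update (4) leaves unchanged for every $s\in\Sigma$.

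## III. Convergence and Optimality

### A. Convergence of the Objective

We measure the length of a step by

$$\delta_i=\|X^{i+1}-X^i\|+\tau\|W_+^i-W^i\|.\tag{5}$$

**Lemma 1.** The iterates stay in $\mathcal S_0$, and $(f(X^i))_i$ is non-increasing and convergent. If $\tau>0$, there is an $a>0$ such that

$$f(X^i)-f(X^{i+1})\ge a\delta_i^2.\tag{6}$$

*Proof.* As in [2, Lemma 1], $W^i$ is feasible in (4). Hence $f(X^i)-f(X^{i+1})\ge\frac\tau2\|W_+^i-W^i\|^2$. Both claims follow, since $f$ and the matrices $C_s(X)$ are bounded on $\mathcal S_0$. ∎

### B. An Exact Condition for Stationarity of Fixed Points

At a fixed point, each local problem has its own multiplier. The following condition forces these multipliers to agree.

**Condition A** (at $\bar X\in\mathcal S$). Whenever $G\in\mathbb R^{M\times Q}$ and vectors $\lambda_s\in\mathbb R^{\mathcal J(\bar X)}$ satisfy

$$C_s(\bar X)^T\big(G+H(\bar X)\lambda_s\big)=0\qquad\text{for all }s\in\Sigma,\tag{7}$$

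all the $\lambda_s$ are equal.

Regularity of $C_s(\bar X)$ at $\bar X$ is the usual linear independence constraint qualification (LICQ) for the local problem, which is part of Condition 2 in [2]. Given this, Condition A cannot be weakened.

**Theorem 1.** Let $\bar X\in\mathcal S$.

1. If Condition A holds at $\bar X$, then every $C_s(\bar X)$, $s\in\Sigma$, is regular at $\bar X$. If $\bar X$ is also a fixed point, it is stationary.
2. Suppose that the $h_j$ are $C^2$ and every $C_s(\bar X)$, $s\in\Sigma$, is regular at $\bar X$, but Condition A fails. Then there is a strongly convex quadratic $f$ for which $\bar X$ is a non-stationary fixed point.

*Proof.* See Appendix A. ∎

Condition 1a implies that the matrix $\bar X$ is itself regular at $\bar X$. This gives Condition A for every $\Sigma$, because multiplying (7) by $W_s(\bar X)^T$ yields $\bar X^TH(\bar X)\lambda_s=-\bar X^TG$ for all $s$.

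We now express Condition A in terms of the graph. A *bicomponent* $\beta$ of $\mathcal G$ is a maximal connected subgraph without a cut vertex. It is either a bridge with its two end nodes or a maximal 2-connected subgraph. Every link belongs to exactly one bicomponent, and two distinct nodes of $\beta$ cannot be joined by a path that avoids the links of $\beta$ [9, Ch. 3].

Deleting the links of $\beta$ therefore splits $\mathcal K$ into connected parts $\mathcal P_{\beta,v}\ni v$, one for each node $v\in\beta$. Put

$$C_\beta(X)=\big[E_{\mathcal P_{\beta,v}}X\big]_{v\in\beta}\in\mathbb R^{M\times Q|\beta|}.\tag{8}$$

If $\mathcal G$ is 2-connected, this is the block-diagonal matrix with blocks $X_1,\dots,X_K$.

Two patterns $s,s'$ with the same root $q$ are *adjacent* if they differ in exactly two branches. Replacing the two corresponding block-columns of $C_s(X)$ by their sum gives a matrix $C_{ss'}(X)=C_{s's}(X)$ with $M_q+Q(d_q-1)$ columns. We call $\Sigma$ *rich* if the following hold for every node $q$:

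- **(R1)** Any two patterns of $\Sigma$ with root $q$ are joined by a chain of adjacent patterns of $\Sigma$.
- **(R2)** For each bicomponent $\beta\ni q$ and each $v\in\beta\setminus\{q\}$, the vector $\mathbf 1_{\mathcal P_{\beta,v}}$ is a linear combination of the indicator vectors of the branches of these patterns.

**Lemma 2.** The family of all patterns is rich. Every connected graph also has a rich family with at most $K^2$ patterns per root.

**Theorem 2.** Let $\bar X\in\mathcal S$.

1. For every $\Sigma$, Condition A implies that $C_\beta(\bar X)$ is regular at $\bar X$ for every bicomponent $\beta$.
2. The converse holds if $\Sigma$ is rich and $C_{ss'}(\bar X)$ is regular at $\bar X$ for all adjacent $s,s'\in\Sigma$.

Both results are proved in Appendix B.

### C. The Admissible Number of Constraints

Let $\mathcal K_0$ be the set of nodes that have a non-neighbor in one of their bicomponents. Every other node is the root of only one pattern (see Appendix B). Define

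$$b=\min_\beta|\beta|,\qquad m=\min_{q\in\mathcal K_0}\big(M_q+Q(d_q-1)\big).\tag{9}$$

We set $m=\infty$ if $\mathcal K_0$ is empty, as it is for trees and complete graphs.

**Theorem 3.** Suppose that $M_k>Q$ for all $k$. Let $\bar X\in\mathcal S$ and $\bar J=|\mathcal J(\bar X)|$.

1. If Condition A holds at $\bar X$ for some $\Sigma$, then $\bar J\le Q^2b$ and $\bar J<Qm+Q^2$.
2. If $\Sigma$ is rich, every $\bar X_k$ has rank $Q$, and $\bar J\le\min(Q^2b,Qm)$, then Condition A holds for almost every value of the tuple $(\nabla h_j(\bar X))_{j\in\mathcal J(\bar X)}$.

*Proof.* See Appendix B. ∎

The limit is thus exactly $Q^2b$ whenever $m\ge Qb$. For $Q=1$, it is exactly $\min(b,m)$ for all node sizes $M_k\ge2$. The term involving $m$ says that a local problem needs more unknowns than constraints. The following table compares the bounds, in units of $Q^2$, when $m\ge Qb$.

| Network with $K$ nodes | Bound (1) | Exact limit $b$ |
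|---|---|---|
| Ring | $2K/(K-1)$ | $K$ |
| Square grid, $K\ge9$ | $3$ | $K$ |
| Complete graph | $K$ | $K$ |
| Tree | $2$ | $2$ |
| Two equal cliques joined by one link | about $K/2$ | $2$ |

**Example 1.** In a ring with $K\ge4$, a pattern with root $q$ is obtained by dropping one of the $K-2$ links not incident to $q$. Shifting the dropped link by one position moves one node between the two branches, so these patterns form a rich family. For $Q=1$ and $M_k\ge K-1$, Theorem 3 allows $K$ constraints, whereas (1) allows two.

**Remark 1.** This gain requires more than one tree per node. With a single pattern per root, (7) has $MQ+K\bar J$ unknowns and $MQ+Q^2\sum_kd_k$ equations. Under Condition A its solution space has dimension $\bar J$, which forces $(K-1)\bar J\le Q^2\sum_kd_k$. This is the count behind the first term of (1).

### D. A Technical Condition for Convergence

**Condition B.** The step lengths $\delta_i$ tend to zero.

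For $\tau=0$, this is necessary for convergence. Case (c) below shows that it follows from Condition 2, by a shortened form of the argument of [2, Theorem 3].

**Lemma 3.** Condition B holds in each of the following cases:

- (a) $\tau>0$;
- (b) $\mathcal S$ is convex and $f$ is strictly convex on $\mathcal S$;
- (c) $\tau=0$, and each solution map $\mathcal F_s(X)=\operatorname{argmin}\{f(C_s(X)W):C_s(X)W\in\mathcal S\}$, $X\in\mathcal S_0$, is lower semicontinuous at the accumulation points of $(X^i)_i$.

*Proof.* Case (a) follows from (6), so let $\tau=0$. Consider any subsequence along which $s_i=s$, $X^i\to X$ and $X^{i+1}\to Y$. By compactness, it suffices to show that $X=Y$. Lemma 1 gives $f(X)=f(Y)$.

In case (b), $(W^i+W_+^i)/2$ is feasible in (4). In the limit, $f((X+Y)/2)\ge f(Y)$, and strict convexity gives $X=Y$.

In case (c), any $W\in\mathcal F_s(X)$ is a limit of elements of $\mathcal F_s(X^i)$. Hence $f(C_s(X)W)=\lim f(X^{i+1})=f(X)$, so $W_s(X)\in\mathcal F_s(X)$. Lower semicontinuity now gives $\operatorname{dist}(W^i,\mathcal F_s(X^i))\to0$. By the tie-breaking rule, $W_+^i-W^i\to0$. ∎

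### E. Convergence to Stationary Points and Global Minima

Let $\bar X$ be stationary with multiplier $\bar\lambda$, and put $\mathcal J_+=\mathcal J_E\cup\{j\in\mathcal J_I:\bar\lambda_j>0\}$. The *strong second-order condition* requires $\nabla_X^2\mathcal L(\bar X,\bar\lambda)$ to be positive definite on the subspace orthogonal to the $\nabla h_j(\bar X)$, $j\in\mathcal J_+$.

**Theorem 4 (main theorem).** Let the schedule be essentially cyclic and let Condition B hold. Suppose that Condition A holds at one accumulation point $\bar X$ of $(X^i)_i$. Then $\bar X$ is stationary. Moreover:

1. If $\bar X$ is isolated among the stationary points in the closure of $\{X^i\}_i$, then $X^i\to\bar X$.
2. If $f$ and the $h_j$ are $C^2$ and $\bar X$ satisfies the strong second-order condition, then $\|X^i-\bar X\|\le c_0\gamma^i$ for some $c_0>0$ and $\gamma\in(0,1)$.
3. If $f$ and the $h_j$ are $C^2$ and semialgebraic and $\tau>0$, then $\sum_i\|X^{i+1}-X^i\|<\infty$ and $X^i\to\bar X$.

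*Proof.* See Appendix C. ∎

Part 1 contains [2, Theorem 6] under Conditions 1a, 2 and 3a. By Theorem 3, it extends that result to as many as $\min(Q^2b,Qm)$ active constraints, with no limit on the inactive ones. It also applies to solvers whose outputs lie in a closed set with finitely many stationary points, which is the role of Condition 3b in the eigenvector examples of [2]. In part 3, Condition B is automatic, so Condition A is the only one of the technical conditions that remains.

For the unregularized algorithm, a random schedule gives stationarity without Condition B.

**Theorem 5.** Let $\tau=0$, with a measurable choice of minimizers. Suppose that at every iteration each $s\in\Sigma$ has conditional probability at least $\pi>0$ given the past. Then, almost surely, every accumulation point at which Condition A holds is stationary.

*Proof.* See Appendix C. ∎

**Corollary 1.** Let (2) be a convex program with $C^2$ data, a strongly convex objective and solution $X^*$. Let the schedule be essentially cyclic. Then either $(X^i)_i$ converges linearly to $X^*$, or Condition A fails at all its accumulation points. If Condition A holds at $X^*$, the first alternative occurs whenever $f(X^0)$ is close enough to $f(X^*)$.

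*Proof.* The only possible stationary point is $X^*$, and the Hessian of the Lagrangian is positive definite there. Lemma 3(b) and Theorem 4 give the first claim. For the second, Condition A holds on a relatively open subset of $\mathcal S$ (Appendix C), and $\mathcal S_0$ shrinks to $\{X^*\}$ as $f(X^0)\downarrow f(X^*)$. ∎

## IV. Selected Examples

### A. Linearly Constrained Minimum Variance

Let $R\succ0$, $B\in\mathbb R^{M\times L}$ of rank $L$, and $A\in\mathbb R^{Q\times L}$. The LCMV problem

$$\min_X\ \operatorname{tr}(X^TRX)\quad\text{subject to}\quad X^TB=A\tag{10}$$

has $J=QL$ constraints and solution $X^*=R^{-1}B(B^TR^{-1}B)^{-1}A^T$. A matrix $C$ is regular exactly when $C^TB$ has rank $L$.

Here the limit $Q^2b$ reflects a conservation law. For a bicomponent $\beta$, put

$$T_v(X)=B^TE_{\mathcal P_{\beta,v}}X,\qquad \mathcal W_\beta(X)=\sum_{v\in\beta}\operatorname{col}T_v(X)\subseteq\mathbb R^L.$$

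**Lemma 4.** If an update with root in $\mathcal P_{\beta,u}$ takes $X$ to a feasible $X^+$, then

$$\mathcal W_\beta(X^+)\subseteq\operatorname{col}A^T+\sum_{v\ne u}\operatorname{col}T_v(X).\tag{11}$$

If $X$ is feasible, the right-hand side equals $\mathcal W_\beta(X)$.

*Proof.* For $v\ne u$, the set $\mathcal P_{\beta,v}$ lies within one branch (property (G) in Appendix B). Hence $T_v(X^+)=T_v(X)G_v$ for some $Q\times Q$ matrix $G_v$. Both claims follow because $\sum_vT_v=A^T$ at feasible points. ∎

The subspace $\mathcal W_\beta(X^i)$ therefore never grows. If $L>Q|\beta|$, it is a proper subspace of $\mathbb R^L$, and the algorithm is confined by its initialization.

**Theorem 6.** Let $M_k>Q$ for all $k$ and $1\le L<M$. The following hold for almost every $(R,B,A)$ with $R\succ0$.

1. Let $L\le\min(Qb,m)$, and let the schedule be essentially cyclic over a rich family. Then there is an $\varepsilon>0$ such that DASF converges linearly to $X^*$ from every feasible $X^0$ with $f(X^0)<f(X^*)+\varepsilon$.
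2. Let $L>Qb$. Then there are $b$ linear subspaces of $\mathbb R^{M\times Q}$, none containing $\mathcal S$, such that $X^*$ is not an accumulation point of any run started outside their union. This holds for feasible and infeasible $X^0$, for every schedule, and for every local solver that returns feasible points.

*Proof.* See Appendix D. ∎

The exceptional starting points in part 2 form a null set both in $\mathbb R^{M\times Q}$ and in $\mathcal S$.

**Remark 2.** For $L>Q$, part 1 cannot in general hold for all feasible $X^0$. Take $\mu\ne0$ with $A\mu=0$, and let $B_k$ denote the rows of $B$ belonging to node $k$. The set $\{X\in\mathcal S:X_k^TB_k\mu=0\text{ for all }k\}$ is invariant under every update, and is nonempty if some $B_k$ has rank $L$. The minimizer of $f$ on it is a fixed point at which Conditions A and 1b both fail. Such conditions must therefore be imposed at the point in question, rather than at all fixed points.

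### B. A Counterexample to the Sufficiency of Condition 1b

For equality constraints, Condition 1b asks that $[E_{\{q\}}\bar X,(E_{\mathcal B_n}\bar X)_n]$ be regular at $\bar X$ for every root $q$.

Join a triangle on $\{1,2,3\}$ to a complete graph on $\{4,5,6,7\}$ by the link $\{3,4\}$. Each node is the root of exactly one pattern. For $Q=1$, the right-hand side of (1) is $\min(20/6,3)=3$, whereas $b=2$. Take $M_k=2$, let $\xi_k$ be the first entry of $X_k$, and let $\bar X_k=[1,0]^T$. Consider

$$\min_X\ \xi_1-\xi_2+\tfrac12\|X-\bar X\|^2\quad\text{subject to}\quad \xi_1+\xi_5=\xi_2+\xi_6=\xi_3+\xi_7=2.$$

*The point $\bar X$ is fixed.* An update from $\bar X$ with root in $\{1,2,3\}$ scales nodes 5 and 6 by a common factor, so the constraints force $\xi_1=\xi_2$. Any other update scales nodes 1 and 2 by a common factor, so again $\xi_1=\xi_2$. On every local feasible set, the objective is thus $\frac12\|X-\bar X\|^2$.

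*It is not stationary.* The feasible direction that decreases $\xi_1$ and increases $\xi_5$ by the same amount is a descent direction.

*Condition 1b holds at $\bar X$.* For $k=1,\dots,7$, the vectors $(\bar X_k^T\nabla_{X_k}h_j)_{j=1}^3$ are $\mathbf e_1,\mathbf e_2,\mathbf e_3,0,\mathbf e_1,\mathbf e_2,\mathbf e_3$. We need the root's vector and the sums over its branches to span $\mathbb R^3$. For roots 1 and 2, they are $\mathbf e_1$, $\mathbf e_2$ and $[1,1,2]^T$. For every other root, they include $\mathbf e_1,\mathbf e_2,\mathbf e_3$.

The global problem has exactly one stationary point. Near $\bar X$, the local problems are strongly convex quadratic programs with independent equality constraints, so their solutions are unique and vary smoothly. Yet the run started at $\bar X$ stays there.

Thus Condition 1b at a fixed point does not imply stationarity, even together with (1). This contradicts [2, Theorem 2] and the rank statement [2, Lemma 3], on which the Condition 1b case of [2, Theorem 6] rests. The failure is not exceptional: by Theorem 6, almost every LCMV problem with three constraints on this network fails from almost every starting point. The Condition 1a case is unaffected.

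## V. Fixes When the Limit Is Exceeded

Theorem 3 shows which links are worth adding. Making the network 2-connected raises $b$ to its largest possible value $K$, while adding links inside a bicomponent leaves $b$ unchanged.

If the topology is fixed, more data must be sent. A temporary increase in bandwidth is suggested in [2, Section V-A], and the following variant comes with a guarantee. Fix a pattern $s_0$. For $l=1,\dots,M$, add to $\Sigma$ the update with matrices $[C_{s_0}(X),\mathbf e_l]$ and $[W_{s_0}(X)^T,0]^T$. In this update, the single raw channel $l$ is also relayed to the root of $s_0$.

Suppose that every $I^{(q)}$ is regular at $\bar X$. In (7), the root's own rows force the $M$ new updates to share one multiplier $\lambda$. Their last rows then give $G+H(\bar X)\lambda=0$. For any other $s$, the own rows of its root give $\lambda_s=\lambda$. Hence Condition A holds.

The proofs of Theorem 4 and Corollary 1 use only that $C_s$ is affine and contains $I^{(q)}$, and that $C_s(X)W_s(X)=X$. They therefore apply to the enlarged family. For an LCMV problem in which every $B_k$ has rank $L$, one extra channel thus gives linear convergence from every feasible point, on every connected graph, under any essentially cyclic schedule.

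## VI. Conclusion

The number of constraints that DASF can handle is governed by the smallest biconnected component of the network. With sufficiently large nodes, varying the spanning trees generically attains the limit $Q^2b$, and no schedule exceeds it. Under the corresponding exact qualification, we proved convergence of the iterates and, under a second-order condition, a linear rate. For $Q>1$ and small nodes, Theorem 3 leaves open those values $\bar J\le Q^2b$ that lie strictly between $Qm$ and $Qm+Q^2$.

## Appendix A

*Proof of Theorem 1.* We omit the argument $\bar X$.

1) Suppose that $C_s^TH\lambda=0$ with $\lambda\in\mathbb R^{\mathcal J(\bar X)}$. Then (7) holds with $G=0$, $\lambda_s=\lambda$ and all other multipliers zero. Since $|\Sigma|\ge2$, Condition A gives $\lambda=0$. So $C_s$ is regular.

If $\bar X$ is fixed, then $W_s$ solves the local problem for each $s$. The LICQ holds there, so the local KKT conditions hold [10, Ch. 12]. They are (7) with $G=\nabla f$ and admissible $\lambda_s$. By Condition A, the $\lambda_s$ have a common value $\lambda$. Since every $I^{(q)}$ occurs in some $C_s$, all rows of $\nabla f+H\lambda$ vanish.

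2) Take a solution of (7) whose multipliers are not all equal. Adding a vector $\nu$ to all $\lambda_s$ and subtracting $H\nu$ from $G$ preserves (7). We may therefore assume that all $\lambda_s$ have nonnegative entries.

Let $X=C_sW\in\mathcal S$ and $D=X-\bar X=C_s(W-W_s)$. By (7),

$$\langle G,D\rangle=-\sum_{j\in\mathcal J(\bar X)}\lambda_{s,j}\langle\nabla h_j,D\rangle.$$

For these $j$ we have $h_j(X)\le0=h_j(\bar X)$. Taylor's theorem then gives $\langle G,D\rangle\ge-c\|D\|^2$ for $\|D\|\le1$, with $c$ independent of $s$ and $X$. Taking $c\ge\|G\|$ extends this inequality to $\|D\|\ge1$.

Set $f(X)=\langle G,X-\bar X\rangle+(c+1)\|X-\bar X\|^2$. Then $\bar X$ is the unique minimizer of $f$ among the feasible points of the form $C_sW$, for every $s$. So $\bar X$ is fixed. If it were stationary with multiplier $\lambda$, then $C_s^TH(\lambda_s-\lambda)=0$ for all $s$. Regularity would make all $\lambda_s$ equal, a contradiction. ∎

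## Appendix B

The only links leaving $\mathcal P_{\beta,v}$ are the links of $\beta$ at $v$. Every path from $\mathcal P_{\beta,v}$ to its complement therefore passes through $v$. Applied to paths in a spanning tree, this gives:

**(G)** If $q\notin\mathcal P_{\beta,v}$, then $\mathcal P_{\beta,v}$ lies within a single branch of every pattern with root $q$.

*Proof of Lemma 2.* Fix $q$. Call a spanning tree *valid* if it contains all links at $q$.

*Chains.* Let $\mathcal T\ne\mathcal T'$ be valid. Add to $\mathcal T$ a link of $\mathcal T'\setminus\mathcal T$, and delete from the resulting cycle a link outside $\mathcal T'$. Neither link is incident to $q$, so the new tree is valid. The exchange detaches a subtree from one branch and attaches it to one branch. The pattern is thus unchanged or replaced by an adjacent one. At most $K-2$ exchanges turn $\mathcal T$ into $\mathcal T'$. This proves (R1) for the family of all patterns.

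*Non-neighbors.* Let $\beta\ni q$, and let $v\in\beta\setminus\{q\}$ be a non-neighbor of $q$. Then $\beta$ is 2-connected, so by Menger's theorem it contains two internally disjoint paths from $v$ to $q$. Stop each path at its first node in $\mathcal N_q$ and remove $v$. This leaves disjoint paths from $u_1$ to $n_1$ and from $u_2$ to $n_2$, where $u_1,u_2\in\mathcal N_v$ and $n_1,n_2\in\mathcal N_q$.

Together with the links of $\beta$ at $q$, these paths form a tree in the connected graph $\beta-v$. Extend it to a spanning tree of $\beta-v$ and add the link $vu_1$. Add the remaining links at $q$, which lead to nodes outside $\beta$, and extend the result to a valid tree $\mathcal T_v$.

The link $vu_1$ is the only link of $\mathcal T_v$ leaving $\mathcal P_{\beta,v}$. Replacing it by $vu_2$ gives a valid tree $\mathcal T_v'$ in which exactly $\mathcal P_{\beta,v}$ has moved from $\mathcal B_{n_1}$ to $\mathcal B_{n_2}$. The two patterns are adjacent, and $\mathbf 1_{\mathcal P_{\beta,v}}$ is a difference of two branch indicators.

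*Neighbors.* Let $n\in\beta\cap\mathcal N_q$. In any pattern with root $q$, the branch $\mathcal B_n$ misses $\mathcal P_{\beta,q}$, since a path from that set to $n$ passes through $q$. By (G), $\mathcal B_n$ is the union of $\mathcal P_{\beta,n}$ and some sets $\mathcal P_{\beta,v}$ with $v$ a non-neighbor of $q$. Subtracting the indicators of the latter completes the proof of (R2). This description also shows that a node $q\notin\mathcal K_0$ is the root of only one pattern.

*Size.* Keep one valid tree $\mathcal T$. For each of the at most $K-2$ non-neighbors $v$ considered above, keep a chain from $\mathcal T$ to $\mathcal T_v$, followed by $\mathcal T_v'$. These trees give (R1) and (R2) with at most $1+(K-2)(K-1)\le K^2$ patterns. ∎

*Proof of Theorem 2.* We again omit the argument $\bar X$.

1) Suppose that $C_\beta^TH\mu=0$ with $\mu\in\mathbb R^{\mathcal J(\bar X)}$. Writing $\mathcal P_v=\mathcal P_{\beta,v}$ and $Z_v=E_{\mathcal P_v}H\mu$, this says that $\bar X^TZ_v=0$ for all $v\in\beta$. By (G), it follows that $C_s^TZ_v=0$ whenever the root of $s$ lies outside $\mathcal P_v$.

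Fix $u\in\beta$ and put $G=-Z_u$. Let $\lambda_s=\mu$ if the root of $s$ is in $\mathcal P_u$, and $\lambda_s=0$ otherwise. Then $G+H\lambda_s$ equals $\sum_{v\ne u}Z_v$ in the first case and $-Z_u$ in the second. So (7) holds. Both cases occur, and Condition A gives $\mu=0$.

2) Consider a solution of (7). For adjacent $s,s'\in\Sigma$, the columns of $C_{ss'}$ lie in both $\operatorname{col}C_s$ and $\operatorname{col}C_{s'}$. Hence $C_{ss'}^TH(\lambda_s-\lambda_{s'})=0$, and $\lambda_s=\lambda_{s'}$. By (R1), all patterns with root $q$ share one multiplier $\lambda(q)$.

Fix $q$, and let $Z=G+H\lambda(q)$, with node blocks $Z_k$. By (7), the linear map

$$\mathbb R^K\ni\mathbf w\mapsto\sum_kw_k\bar X_k^TZ_k$$

vanishes on $\mathbf 1_{\{q\}}$ and on the branch indicators of all patterns in $\Sigma$ with root $q$. It thus vanishes on $\mathbf 1_{\mathcal K}$. For $\beta\ni q$, it vanishes on $\mathbf 1_{\mathcal P_{\beta,v}}$ for $v\ne q$ by (R2), and then for $v=q$ by subtraction. Therefore

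$$C_\beta^T\big(G+H\lambda(q)\big)=0\qquad\text{for every }q\in\beta.$$

Since $C_\beta$ is regular, $\lambda(q)$ is constant on $\beta$. Every link lies in a bicomponent and $\mathcal G$ is connected, so all multipliers agree. ∎

*Proof of Theorem 3.* 1) The matrices $C_\beta^T\nabla h_j$ have $Q^2|\beta|$ entries, so Theorem 2 gives $\bar J\le Q^2b$.

Suppose that $\bar J\ge Q(M_q+Qd_q)$ for some $q$. For each $s\in\Sigma$ with root $q$, the map $\lambda\mapsto C_s^TH\lambda$ is injective by Theorem 1, and hence onto by a dimension count. Since $M_q>Q$, there is a $G\ne0$ supported on node $q$ with $\bar X_q^TG_q=0$. For patterns with another root, (7) holds with $\lambda_s=0$. For patterns with root $q$, it can be solved for $\lambda_s$. Condition A makes all multipliers zero, and then (7) gives $G_q=0$, a contradiction. Thus $\bar J<Qm+Q^2$.

2) The matrices $C_\beta$ and $C_{ss'}$ have full column rank, because their block-columns have full column rank and disjoint row supports. For each of them, the map $Y\mapsto C^TY$ is therefore onto a space of dimension at least $\min(Q^2b,Qm)\ge\bar J$. Regularity of $C$ then fails only on the zero set of a nonzero polynomial in the gradients. There are finitely many such $C$, and Theorem 2 applies. ∎

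## Appendix C

We first make Condition A quantitative. Suppose that it holds at $\bar X$. All multipliers below belong to $\mathbb R^{\mathcal J(\bar X)}$.

**Lemma 5.** There are a constant $\kappa$ and a closed ball $\mathcal U$ centered at $\bar X$, contained in the domain of $f$, with the following properties. The constraints outside $\mathcal J(\bar X)$ are strictly satisfied on $\mathcal U$. For all $X,Y\in\mathcal U$, all $r\in\Sigma$, and all $G$, $\lambda$ and $(\lambda_s)_s$,

$$\|\lambda\|\le\kappa\|C_r(X)^TH(Y)\lambda\|,\tag{12}$$

$$\|G+H(X)\lambda_r\|\le\kappa\max_{s\in\Sigma}\big\|C_s(X)^T(G+H(X)\lambda_s)\big\|.\tag{13}$$

*Proof.* Inequality (12) follows from Theorem 1 and continuity. For (13), consider the linear map

$$\big(Z,(\nu_s)_{s\ne r}\big)\mapsto\big(C_s(X)^T(Z+H(X)\nu_s)\big)_{s\in\Sigma},\qquad\nu_r=0.$$

It is injective at $X=\bar X$. Indeed, for an element of its kernel, Condition A gives $\nu_s=0$ for all $s$, and the blocks $I^{(q)}$ then give $Z=0$. Its smallest singular value is therefore bounded away from zero near $\bar X$. Now take $Z=G+H(X)\lambda_r$ and $\nu_s=\lambda_s-\lambda_r$. ∎

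Together, (12) and (13) imply Condition A at every feasible point of $\mathcal U$. This is the openness used in Corollary 1.

*Proof of Theorem 4.* Put $\Delta_i=\sum_{l=i-p}^{i-1}\delta_l$ and $\epsilon_i=f(X^i)-f(\bar X)$. Then $\Delta_i\to0$ by Condition B, and $\epsilon_i\downarrow0$ by Lemma 1.

*A bound on the KKT residual.* If $X^l,X^{l+1}\in\mathcal U$, then (12) gives the LICQ at the solution of (4). There is thus a multiplier $\lambda^l$, admissible at $X^{l+1}$, with

$$C_{s_l}(X^l)^T\nabla_X\mathcal L(X^{l+1},\lambda^l)=-\tau(W_+^l-W^l).\tag{14}$$

The right-hand side has norm at most $\delta_l$. By (12), all these multipliers lie in a fixed closed ball $\Lambda$.

Suppose that $X^{i-p},\dots,X^i\in\mathcal U$. For each $s\in\Sigma$, let $l(s)$ be the last index in $\{i-p,\dots,i-1\}$ at which $s$ is used. Both $X^{l(s)}$ and $X^{l(s)+1}$ are within $\Delta_i$ of $X^i$. The maps $(X,Y,\lambda)\mapsto C_s(X)^T\nabla_X\mathcal L(Y,\lambda)$ are uniformly continuous on $\mathcal U\times\mathcal U\times\Lambda$, and Lipschitz if the data are $C^2$. We may therefore replace both points in (14) by $X^i$, with an error controlled by $\Delta_i$. Applying (13) with $X=X^i$, $G=\nabla f(X^i)$, $\lambda_s=\lambda^{l(s)}$ and $r=s_{i-1}$ gives

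$$\|\nabla_X\mathcal L(X^i,\lambda^{i-1})\|\le\omega(\Delta_i).\tag{15}$$

Here $\omega$ does not depend on $i$, and $\omega(t)\to\omega(0)=0$ as $t\to0$. For $C^2$ data we can take $\omega(t)=ct$.

*Stationarity and part 1.* Let a subsequence of $(X^i)_i$ converge to a point $Y$ in the interior of $\mathcal U$. Since $\Delta_i\to0$, (15) eventually applies along it. Any limit point of the corresponding $\lambda^{i-1}$ is admissible at $Y$, so $Y$ is stationary. In particular, $\bar X$ is stationary, and its multiplier $\bar\lambda$ is unique by (12).

The accumulation points of a bounded sequence with vanishing steps form a connected set [11]. Under the hypothesis of part 1, $\bar X$ is an isolated point of this set. The set is therefore $\{\bar X\}$.

*Part 2.* We claim that there is an $\alpha>0$ such that

$$f(X)-f(Y)\ge\langle\nabla_X\mathcal L(Y,\lambda),X-Y\rangle+\alpha\|X-Y\|^2\tag{16}$$

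for all feasible $X,Y$ near $\bar X$ and all $\lambda$ near $\bar\lambda$ that are admissible at $Y$.

To see this, use the augmented Lagrangian $\mathcal L_\rho=\mathcal L+\frac\rho2\sum_{j\in\mathcal J_+}h_j^2$. By the strong second-order condition, its Hessian in $X$ at $(\bar X,\bar\lambda)$ is positive definite for a large enough $\rho$, as in [10, Ch. 17]. Hence (16) holds near $(\bar X,\bar\lambda)$ with $\mathcal L_\rho(\cdot,\lambda)$ in place of both $f$ and $\mathcal L(\cdot,\lambda)$.

For $j\in\mathcal J_+\cap\mathcal J_I$ we may assume $\lambda_j\ge\bar\lambda_j/2>0$. Admissibility then gives $h_j(Y)=0$ for all $j\in\mathcal J_+$. Thus $\mathcal L_\rho(Y,\lambda)=f(Y)$ and $\nabla_X\mathcal L_\rho(Y,\lambda)=\nabla_X\mathcal L(Y,\lambda)$. For $j\in\mathcal J_+\cap\mathcal J_I$ and feasible $X$ near $\bar X$, we also have $h_j(X)\big(\lambda_j+\frac\rho2h_j(X)\big)\le0$. Hence $\mathcal L_\rho(X,\lambda)\le f(X)$, which proves (16).

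By (12), a stationary point $Y$ near $\bar X$ has its multiplier near $\bar\lambda$. Adding (16) for the pairs $(\bar X,Y)$ and $(Y,\bar X)$ gives $Y=\bar X$. Part 1 now yields $X^i\to\bar X$. By (15) and the uniqueness of $\bar\lambda$, also $\lambda^i\to\bar\lambda$.

Next, (6) holds for all large $i$. For $\tau>0$, this is Lemma 1. For $\tau=0$, apply (16) with $(X,Y,\lambda)=(X^i,X^{i+1},\lambda^i)$. The inner product vanishes by (14), because $X^i-X^{i+1}=C^i(W^i-W_+^i)$.

Now apply (16) with $(X,Y,\lambda)=(\bar X,X^i,\lambda^{i-1})$. Using (15), the Cauchy–Schwarz inequality and (6), we obtain for large $i$

$$\epsilon_i\le\frac{\|\nabla_X\mathcal L(X^i,\lambda^{i-1})\|^2}{4\alpha}\le\frac{c^2\Delta_i^2}{4\alpha}\le\theta(\epsilon_{i-p}-\epsilon_i),\qquad\theta=\frac{c^2p}{4\alpha a}.$$

So $\epsilon_i\le\frac{\theta}{1+\theta}\epsilon_{i-p}$. Finally, (16) with $(X^i,\bar X,\bar\lambda)$ gives $\alpha\|X^i-\bar X\|^2\le\epsilon_i$, which proves the linear rate.

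*Part 3.* Let $F=f$ on $\mathcal S$ and $F=+\infty$ elsewhere. This function is proper, lower semicontinuous and semialgebraic, so it has the Kurdyka–Łojasiewicz property [8], [12]. That is, there are $\eta>0$ and a continuous concave $\psi:[0,\eta)\to[0,\infty)$, with $\psi(0)=0$ and $\psi'>0$ on $(0,\eta)$, such that

$$\psi'\big(F(X)-F(\bar X)\big)\operatorname{dist}\big(0,\partial F(X)\big)\ge1$$

for all $X$ near $\bar X$ with $0<F(X)-F(\bar X)<\eta$. Here $\partial F$ is the limiting subdifferential. Shrink $\mathcal U$ so that it lies in this neighborhood.

If some $\epsilon_i=0$, then (6) makes the sequence eventually constant. So assume that all $\epsilon_i>0$. Choose $n\ge p$ such that $\epsilon_n<\eta$ and

$$\|X^n-\bar X\|+\Delta_n+\frac{pc}{a}\psi(\epsilon_n)$$

is smaller than the radius of $\mathcal U$. Then $X^{n-p},\dots,X^n\in\mathcal U$.

Suppose that $X^{n-p},\dots,X^{n'}\in\mathcal U$, and let $n\le i\le n'$. We have $\mathcal L(\cdot,\lambda^{i-1})\le F$ with equality at $X^i$, so $\nabla_X\mathcal L(X^i,\lambda^{i-1})\in\partial F(X^i)$. By (15), $\psi'(\epsilon_i)\,c\Delta_i\ge1$. Concavity and (6) give

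$$\delta_i^2\le\frac ca\Delta_i\big(\psi(\epsilon_i)-\psi(\epsilon_{i+1})\big),$$

and hence

$$\delta_i\le\frac{\Delta_i}{2p}+\frac{pc}{2a}\big(\psi(\epsilon_i)-\psi(\epsilon_{i+1})\big).$$

Since $\sum_{i=n}^{n'}\Delta_i\le p\big(\Delta_n+\sum_{i=n}^{n'}\delta_i\big)$, summation yields

$$\sum_{i=n}^{n'}\delta_i\le\Delta_n+\frac{pc}{a}\psi(\epsilon_n).$$

Thus $X^{n'+1}\in\mathcal U$, and by induction the bound holds for all $n'$. The sequence has finite length and converges to its accumulation point $\bar X$. ∎

*Proof of Theorem 5.* Let $\bar X\in\mathcal S_0$ be a non-stationary point satisfying Condition A. By the proof of Theorem 1, there is an $s\in\Sigma$ for which $W_s(\bar X)$ is not a KKT point of the local problem. Since the LICQ holds there, it is not a local minimizer. Choose $W'$ such that $Y=C_s(\bar X)W'$ is feasible, lies in the interior of $\mathcal U$, and has $f(Y)<f(\bar X)$.

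By (12) and the implicit function theorem, there is a continuous map $W(X)$ near $\bar X$ with $W(\bar X)=W'$ and

$$h_j\big(C_s(X)W(X)\big)=h_j(Y),\qquad j\in\mathcal J(\bar X).$$

For $X$ near $\bar X$, the point $C_s(X)W(X)$ lies in $\mathcal U$ and is therefore feasible. Consequently, there are an open set $\mathcal V\ni\bar X$ and an $\varepsilon>0$ such that $X^i\in\mathcal V$ and $s_i=s$ imply $f(X^{i+1})\le f(X^i)-\varepsilon$.

By Lemma 1, the event $\{X^i\in\mathcal V,\ s_i=s\}$ occurs only finitely often. By Lévy's conditional Borel–Cantelli lemma [13, Section 12.15], its conditional probabilities then have a finite sum almost surely. Each of them is at least $\pi$ when $X^i\in\mathcal V$, so $\mathcal V$ is almost surely visited only finitely often. Countably many such sets $\mathcal V$ cover all non-stationary points of $\mathcal S_0$ that satisfy Condition A. ∎

## Appendix D

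*Proof of Theorem 6.* The solution $X^*$ is a rational function of $(R,B,A)$. A lower bound on the rank of a matrix that depends rationally on these data holds almost everywhere as soon as it holds for one instance.

We construct instances as follows. Given $X$ and a rank-$L$ matrix $B$ such that $A=X^TB$ has rank $Q$, put $Y=BA^T$ and

$$R=Y(AA^T)^{-1}Y^T+I_M-X(X^TX)^{-1}X^T.\tag{17}$$

Since $Y^TX=AA^T$ is invertible, $R\succ0$ and $RX=BA^T$. Thus $X$ satisfies the KKT conditions of (10), and $X^*=X$.

1) By Corollary 1, it suffices to verify Condition A at $X^*$. If $L\le Q$, then $X^{*T}B=A$ has rank $L$ for almost every $A$. So $X^*$ is regular, which gives Condition A.

Let $Q<L\le\min(Qb,m)$, and choose $X$ with all blocks of rank $Q$. The matrices $C_\beta(X)$ and $C_{ss'}(X)$ have rank at least $L$. We can therefore choose $B$ such that $C^TB$ has rank $L$ for each of them and $X^TB$ has rank $Q$. By (17), all these matrices are regular at the solution of one instance, and hence of almost every instance. Theorem 2 gives Condition A.

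2) Fix a bicomponent $\beta$ with $b$ nodes, and write $E_v=E_{\mathcal P_{\beta,v}}$. Let $\Pi=I_M-B(B^TB)^{-1}B^T$. We claim that, for almost every instance and every $v\in\beta$,

$$\operatorname{rank}B^TC_\beta(X^*)=Qb,\qquad\operatorname{rank}B^T\big[C_\beta(X^*),E_v\Pi\big]>Qb.\tag{18}$$

It suffices to find one instance for each $v$. Choose $X$ with all blocks of rank $Q$, and a node $u\in\beta\setminus\{v\}$. Since $M_k>Q$, there is a vector $\mathbf z$ with $E_u\mathbf z\notin\operatorname{col}E_uX$ and $E_v\mathbf z\notin\operatorname{col}E_vX$. The columns of $[C_\beta(X),E_v\mathbf z,\mathbf z]$ are independent, as one sees by applying first $E_u$ and then $E_v$ to a linear relation among them.

Since $Qb+1\le L<M$, there is a subspace of dimension $M-L$ that contains $\mathbf z$ and meets $\operatorname{col}[C_\beta(X),E_v\mathbf z]$ only in zero. Choose $B$ so that $\ker B^T$ is this subspace. Then $B^T[C_\beta(X),E_v\mathbf z]$ has rank $Qb+1$, and $\Pi\mathbf z=\mathbf z$. Also $B^TX$ has rank $Q$, because $\operatorname{col}X\subseteq\operatorname{col}C_\beta(X)$. The instance (17) proves the claim.

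Now assume (18). Put $\mathcal W^*=\mathcal W_\beta(X^*)$, which has dimension $Qb$, and define the linear subspaces

$$\mathcal Z_v=\{X:\operatorname{col}T_v(X)\subseteq\mathcal W^*\},\qquad v\in\beta.$$

By (18), there is a $\mathbf z\in\ker B^T$ with $B^TE_v\mathbf z\notin\mathcal W^*$. Then $X^*+\mathbf z\mathbf e_1^T\in\mathcal S\setminus\mathcal Z_v$, so no $\mathcal Z_v$ contains $\mathcal S$.

Consider any run, and let its first root lie in $\mathcal P_{\beta,u}$. By Lemma 4, for all $i\ge1$,

$$\mathcal W_\beta(X^i)\subseteq\mathcal W^0:=\operatorname{col}A^T+\sum_{v\ne u}\operatorname{col}T_v(X^0),\qquad\dim\mathcal W^0\le Qb.$$

If $X^*$ is an accumulation point, then $\mathcal W^*\subseteq\mathcal W^0$, and comparing dimensions gives equality. Hence $X^0\in\mathcal Z_v$ for every $v\ne u$. This proves part 2. ∎
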